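# A Sharp Stability Threshold for Implicit SGD on Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex problems, Implicit Stochastic Gradient Descent (ISGD) is stable for every square-summable sequence of learning rates, however large its first terms. Fagan and Iyengar proposed bringing this stability to neural networks by approximating the ISGD update. We show that the exact update already lacks this property on networks with three layers, and we find the condition that replaces square-summability.

Consider a linear network of depth $d\ge2$ with any widths and a scalar output, trained on the unregularized square loss. Take any finite dataset whose inputs are nonzero and span the input space, and which has no exact linear fit. With learning rates $\eta t^{-\gamma}$, the iterates are almost surely bounded for every $\eta$ and every initialization **if and only if $\gamma>1-1/d$**. Below this threshold, a network started with a small first layer and large, nondegenerate upper layers diverges with high probability. Its predictor keeps moving as if the learning rate were infinite.

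The same exponent governs the effective learning rate of bias-free relu networks, where our lower bound uses positive labels, inputs in a half-space and a single active path. On linear networks, explicit backpropagation with clipping is stable at every depth for all square-summable learning rates.

## 1 Introduction

Backpropagation fails when its learning rate is too large, and the safe range is rarely known in advance. In convex optimization there is a good remedy. ISGD evaluates the gradient at the new iterate instead of the old one. Its iterates then stay bounded under the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, with no upper limit on the learning rate [2, 3].

Fagan and Iyengar [1] asked whether neural networks can enjoy the same stability. Since the exact update is expensive, they introduced a layer-wise approximation, Implicit Backpropagation (IB). A numerically computed version of exact ISGD was the most robust method in the experiment where they tried it, and they recommended searching for closer approximations. Their convergence theorem needs restarts, ridge regularization and a small initial learning rate. It leaves open whether the method being approximated is itself unconditionally stable.

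In this paper we settle that question for deep linear networks with scalar output, unregularized square loss and polynomially decaying learning rates. The inputs are assumed to be nonzero and to span the input space.

* **Convergence.** If $\eta_t$ is nonincreasing and $\sum_t\eta_t^{d/(d-1)}<\infty$, then ISGD is almost surely bounded from every initialization. If also $\sum_t\eta_t=\infty$, it has a stationary limit point. No restarts or bounds on the learning rate are needed.
* **Divergence.** If the data have no exact linear fit and $t^{1-1/d}\eta_t\to\infty$, then ISGD diverges with high probability from an open set of initializations. Any network with a zero first layer and a nonzero product of upper layers belongs to this set once it is scaled up enough.

For $d\ge3$ the second result includes Robbins–Monro schedules. For example, $\eta_t=\eta t^{-3/4}$ is safe for every $\eta$ at depth three and can fail for every $\eta$ at depth five. The reason is that ISGD makes the network more sensitive each time it fits a noisy label, and this growth outpaces the decay of the learning rate.

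Section 2 fixes the setting and reviews earlier work. Section 3 states the threshold. Section 4 treats relu networks, Section 5 compares ISGD with clipping, and Section 6 concludes. The proofs are in the appendices.

## 2 ISGD and related methods

### 2.1 ISGD method

We study networks
$$f_\theta(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x)),\qquad W_k\in\mathbb R^{n_k\times n_{k-1}},\quad n_d=1,\quad d\ge2,$$
where $\sigma$ is the identity or the relu. In the first case the network is *linear*, and $f_\theta(x)=w^\top x$ with $w=(W_d\cdots W_1)^\top$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

The loss on datapoint $i\in\{1,\dots,N\}$ is $\ell_i(\theta)=\frac12(y_i-f_\theta(x_i))^2$, and $\ell$ is the average loss. There is no ridge term, as in the experiments of [1]. At time $t\ge1$, ISGD draws $i_t$ uniformly and independently of the past, and sets
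$$\theta^{(t+1)}\in\arg\min_\theta\left\{2\eta_t\ell_{i_t}(\theta)+|\theta-\theta^{(t)}|^2\right\}.\tag{1}$$
Ties may be broken by any measurable rule that does not look at future samples.

The *effective learning rate* is $\eta_t\max_i|\nabla_\theta f_{\theta^{(t)}}(x_i)|^2$. When it is small, a step changes the prediction by a small fraction of the residual. When it is large, a step nearly fits the sampled label.

### 2.2 Related methods

The convex theory of ISGD was developed by Ryu and Boyd [2], Asi and Duchi [3], and Toulis and Airoldi [4], among others. Schaipp, Gower and Taylor [5] recently quantified its robustness to the learning rate for convex and weakly convex losses. The losses of deep networks are not globally weakly convex.

Gradient flow on a linear network conserves the matrices $W_{k+1}^\top W_{k+1}-W_kW_k^\top$ [6, 7]. Bah et al. [8] used this to prove that the flow is bounded. Nguegnang et al. extended the argument to gradient descent [9] and to explicit SGD [10], under restrictions on the size of the steps. From this line of work we take the idea that a nearly balanced network with large weights has a large product.

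Finite steps break the conservation law [11], and the noise of explicit SGD pulls the conserved quantities toward an equilibrium [12]. It is also known that the leading discretization errors of the forward and backward Euler methods have opposite signs [13]. These works do not determine which decaying schedules keep ISGD stable.

## 3 The stability threshold for linear networks

We use the following conditions on the data.

**Assumption 1.**

(a) The inputs $x_i$ are nonzero and span $\mathbb R^{n_0}$.

(b) No vector $w$ satisfies $w^\top x_i=y_i$ for all $i$.

Part (b) holds for almost all labels when $N>n_0$. The noise in the labels may be arbitrarily small.

### 3.1 Convergence

**Theorem 1.** *Consider a linear network under Assumption 1(a). Suppose that*
$$\eta_t\text{ is nonincreasing}\quad\text{and}\quad\sum_t\eta_t^{d/(d-1)}<\infty.\tag{2}$$
*Then from every initialization, almost surely, the ISGD iterates are bounded, $\ell(\theta^{(t)})$ converges, and $\sum_t\eta_t|\nabla\ell(\theta^{(t)})|^2<\infty$.*

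Condition (2) is unchanged when the schedule is multiplied by a constant. If $\sum\eta_t=\infty$, the theorem gives a stationary limit point. We do not claim that this point is a global minimizer.

### 3.2 Divergence

For $\kappa\in(0,1)$ and $R\ge1$, define the open set
$$\mathcal I_R=\left\{\theta:\ \|W_1\|<R^{1-d},\quad\|W_k\|<R\ \ (k\ge2),\quad|W_d\cdots W_2|>\kappa R^{d-1}\right\}.$$

**Theorem 2.** *Consider a linear network under Assumption 1. Fix $\kappa\in(0,1)$, $\beta\in(0,1/5]$ and $\varepsilon_0>0$. There are constants $A,c>0$ and a function $\delta(R)\to0$ as $R\to\infty$ with the following property. Suppose that $\theta^{(1)}\in\mathcal I_R$ and*
$$\eta_t\ge A\,(R^{2d}+t)^{-(1-1/d)}\quad\text{for all }t.\tag{3}$$
*Then with probability at least $1-\delta(R)$ the following all hold.*

*(i) For every $t$ and every $k\ge2$,*
$$\|W_k^{(t)}\|\ge c(R^{2d}+t)^{1/(2d)},\qquad|W_d^{(t)}\cdots W_2^{(t)}|^2\ge c(R^{2d}+t)^{1-1/d},\qquad|w^{(t)}|\le(R^{2d}+t)^\beta.$$

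*(ii) For every $t$, with $r_t=y_{i_t}-x_{i_t}^\top w^{(t)}$,*
$$\left|w^{(t+1)}-w^{(t)}-r_t\frac{x_{i_t}}{|x_{i_t}|^2}\right|\le\varepsilon_0|r_t|.\tag{4}$$

*(iii) The loss does not converge to its minimum. More precisely,*
$$\liminf_{t\to\infty}\frac1t\sum_{u\le t}\ell(\theta^{(u)})\ge\min\ell+c.$$

The step $r_tx_{i_t}/|x_{i_t}|^2$ is that of the randomized Kaczmarz method [14], which is ISGD for linear regression with an infinite learning rate. So part (ii) says that the decay of $\eta_t$ never takes effect.

The large scale $R$ can be traded for small labels. Dividing the weights by $R$ turns an ISGD run into a run with labels $y_i/R^d$ and learning rates $R^{2d-2}\eta_t$. The theorem therefore also applies to any fixed initialization with $W_1=0$ and $W_d\cdots W_2\ne0$, once the labels are scaled down and the learning rates are scaled up.

### 3.3 The threshold

**Corollary 1.** *Consider a linear network under Assumption 1, with $\eta_t=\eta t^{-\gamma}$ and $\gamma\ge0$. The ISGD iterates are almost surely bounded for every $\eta>0$ and every initialization if and only if $\gamma>1-1/d$. If $\gamma<1-1/d$, then for every $\eta>0$ there are open sets of initializations from which they diverge with probability arbitrarily close to one.*

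*Proof.* If $\gamma>1-1/d$, then (2) holds. If $\gamma<1-1/d$, then (3) holds for all large $R$, because $\eta_t\ge\eta(R^{2d}+t)^{-\gamma}$. If $\gamma=1-1/d$, then (3) holds for $\eta\ge A$. ∎

An informal calculation explains the exponent. Let $\Delta_k$ be the change in layer $k$ during one step. Lemma 1 below shows that $|W_k|^2-|W_1|^2$ increases by exactly $|\Delta_1|^2-|\Delta_k|^2$. Suppose the first layer is small and the others have norm about $\rho$. The cheapest way to fit a label is then to move the first layer by about $\rho^{1-d}$. This adds about $\rho^{2-2d}$ to $\rho^2$, so $\rho^{2d}$ grows linearly in time. The effective learning rate is therefore about $\eta_tt^{1-1/d}$. If it stays large, ISGD keeps fitting labels and the growth continues.

The main work in the proof is to show that this regime lasts forever in a network of arbitrary width. We construct a cone of imbalance matrices that ISGD preserves in this regime, and show that the iterates enter it.

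## 4 Relu networks

For relu networks we define the effective learning rate using the backpropagated gradient, with any slope in $[0,1]$ at the hinge.

**Theorem 3.** *Consider a bias-free relu network of depth $d$ and any widths, with $\eta_t=\eta t^{-\gamma}$, $\eta>0$ and $\gamma\ge0$.*

*(a) If $\gamma>1-1/d$, the effective learning rate of ISGD tends to zero for every dataset, initialization and order of samples.*

*(b) Let $\gamma<1-1/d$. Suppose that Assumption 1 holds, the labels are positive, and the inputs lie in an open half-space through the origin. For every $\delta>0$ there is a nonempty open set of initializations from which, with probability at least $1-\delta$, both $|\theta^{(t)}|$ and the effective learning rate tend to infinity.*

The initializations in (b) have one unit per layer that can be active. They show that the exponent in (a) cannot be lowered for any choice of widths. They do not describe a typical relu initialization. The proof is in Appendix D.

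## 5 Clipping

Fagan and Iyengar compare IB with gradient clipping [15], viewing both as trust-region methods. Explicit backpropagation with clipping thresholds $c_t$ is
$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\min\left\{1,\frac{c_t}{|\nabla\ell_{i_t}(\theta^{(t)})|}\right\}\nabla\ell_{i_t}(\theta^{(t)}).\tag{5}$$
On a linear network without a ridge term, IB coincides with explicit backpropagation. So (5) is also IB with clipping.

**Theorem 4.** *Consider a linear network of any depth under Assumption 1(a). If $\inf_tc_t>0$ and $\sum_t\eta_t^2c_t^2<\infty$, then the iterates of (5) are almost surely bounded from every initialization. If also $c_t\to\infty$, all the conclusions of Theorem 1 hold.*

Such thresholds exist for every square-summable schedule. For $1/2<\gamma\le1-1/d$ and data satisfying Assumption 1, the clipped explicit method is therefore unconditionally stable and exact ISGD is not.

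## 6 Conclusion

For scalar-output linear networks with the unregularized square loss, the exponent $2$ in the Robbins–Monro condition for ISGD must be replaced by $d/(d-1)$. This exponent is sharp on every dataset satisfying Assumption 1, at every width. Approximating ISGD more accurately therefore cannot by itself recover the convex stability guarantee.

Our divergence theorem uses a small first layer and upper layers that are large relative to the labels. We do not know whether large learning rates cause divergence from almost every initialization. Nonlinear networks with many active units also remain open, apart from Theorem 3(a).

## A Derivation of the balance equations

**Notation.** Consider one step from $\theta$ to $\theta^+$ with datapoint $(x,y)$ and learning rate $\eta$. A superscript $+$ denotes evaluation at $\theta^+$. Put
$$\Delta=\theta^+-\theta,\qquad\Delta_k=W_k^+-W_k,\qquad f^+=f_{\theta^+}(x),\qquad\lambda=\eta(y-f^+),\qquad Y=\max_i|y_i|.$$
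Let $H_t=1+\sum_{u\le t}\eta_u$, and let $\bar r_t=y_{i_t}-f_{\theta^{(t+1)}}(x_{i_t})$ be the residual after step $t$. Constants $c,C>0$ may change from line to line. They depend on the data and the architecture. In Appendices A and B they may also depend on the initialization and the schedules.

**Lemma 1.** *For linear and relu networks, every ISGD step satisfies*
$$|W_k^+|^2-|W_k|^2=\eta\left(y^2-(y-f^+)^2-(f^+)^2\right)-|\Delta_k|^2.\tag{6}$$
*Consequently*
$$|\theta^{(t+1)}|^2+\sum_{u\le t}\eta_u\bar r_u^2\le CH_t.\tag{7}$$
*Under (2), $\eta_tH_t^{d-1}\to0$.*

*Proof.* Multiplying $W_k^+$ by $a>0$ multiplies the output by $a$. Optimality in (1) at $a=1$ gives $\langle W_k^+,\Delta_k\rangle=\lambda f^+$. Hence $|W_k^+|^2-|W_k|^2=2\lambda f^+-|\Delta_k|^2$, which is (6). Summing over layers and time gives (7).

Under (2), monotonicity gives $t\eta_t^{d/(d-1)}\to0$. Thus $\eta_t=o(t^{-(1-1/d)})$ and $H_t=o(t^{1/d})$, which proves the last claim. ∎

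For the rest of Appendices A–C the network is linear. Define the forward and backward vectors by
$$z_0=x,\quad z_k=W_kz_{k-1},\qquad b_d=1,\quad b_{k-1}=W_k^\top b_k.$$
Then $b_0=w$ and $b_1=(W_d\cdots W_2)^\top$. The optimality condition for (1) is
$$\Delta_k=\lambda\,b_k^+(z_{k-1}^+)^\top.\tag{8}$$
Let $\Pi_k$ be the orthogonal projection onto the span of $b_k$, and put $E_k=(I-\Pi_k)W_k$. Note that $E_d=0$. For $1\le k<d$ define
$$D_k=W_{k+1}^\top W_{k+1}-W_kW_k^\top,\qquad\nu_k=\max\{0,\lambda_{\max}(-D_k)\}.$$

**Lemma 2.** *At every $\theta$ the following hold.*

*(a) $\|E_k\|^2\le\nu_k+\dots+\nu_{d-1}$.*

*(b) $\|W_k\|^2-\nu_k\le\|W_{k+1}\|^2\le\|W_k\|^2+\lambda_{\max}(D_k)$, and $\|W_2\|^2\ge\lambda_{\max}(D_1)$.*

*(c) $|b_{k-1}|=|b_k|\,\|\Pi_kW_k\|$, and $\|W_k\|^2\le\|\Pi_kW_k\|^2+\|E_k\|^2$.*

*(d) Let $X=|W_d|^2$ and $M\ge\max_k\|D_k\|$. Then $|\theta|^2\le C(X+M)$. If $X\ge2dM$, then $|w|^2\ge(X-2dM)^d$.*

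*Proof.* We have $W_k^\top W_k=W_k^\top\Pi_kW_k+E_k^\top E_k$. This and the definition of $b_{k-1}$ give (c). The matrix $W_{k+1}^\top\Pi_{k+1}W_{k+1}$ is a multiple of $b_kb_k^\top$, so
$$E_kE_k^\top=(I-\Pi_k)\left(E_{k+1}^\top E_{k+1}-D_k\right)(I-\Pi_k).$$
Hence $\|E_k\|^2\le\|E_{k+1}\|^2+\nu_k$, which gives (a). Part (b) follows from the definition of $D_k$.

For (d), the first claim follows from $\operatorname{tr}D_k=|W_{k+1}|^2-|W_k|^2$. Parts (a)–(c) give $\|\Pi_kW_k\|^2\ge X-2dM$ for every $k$. Multiplying these bounds gives the second claim. ∎

**Lemma 3.** *Put $h_k=\lambda^2|z_{k-1}^+|^2|b_{k+1}^+|^2$. Every ISGD step satisfies*
$$D_k^+-D_k=\Delta_k\Delta_k^\top-\Delta_{k+1}^\top\Delta_{k+1},\tag{9}$$
$$D_k\preceq(1-h_k)D_k^++h_k\|E_{k+1}^+\|^2I.\tag{10}$$
*For an explicit step, in which $\Delta$ is a multiple of $\nabla_\theta f_\theta(x)$, equation (9) holds with the opposite sign.*

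*Proof.* Substitute $W_j=W_j^+-\Delta_j$ into $D_k$. By (8), the cross terms in both Gram matrices equal $-\lambda(z_k^+b_k^{+\top}+b_k^+z_k^{+\top})$, so they cancel. This gives (9). Expanding around $\theta$ instead gives the explicit case.

With the right-hand sides evaluated at $\theta^+$, equation (8) also gives
$$\Delta_k\Delta_k^\top=h_k\left(W_{k+1}^\top W_{k+1}-E_{k+1}^\top E_{k+1}\right),\qquad\Delta_{k+1}^\top\Delta_{k+1}\preceq h_kW_kW_k^\top.$$
Inserting these into (9) proves (10). ∎

## B Convergence theorems

We start with two standard martingale arguments.

**Lemma 4.** *Let $\sum\eta_t^2<\infty$. Let the real numbers $X_t,B_t$ and the index $j_t$ be determined before $i_t$ is drawn, with $B_t$ nondecreasing. Suppose that $X_{t+1}-X_t\le\eta_tY^2$ always. Suppose also that $X_{t+1}-X_t\le-(N-1)\eta_tY^2$ whenever $t\ge t_0$, $X_t\ge B_t$ and $i_t=j_t$. Then $\sup_t(X_t-B_t)<\infty$ almost surely.*

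*Proof.* The martingale $Z_t=\sum_{u<t}\eta_uY^2(1-N\mathbf 1\{i_u=j_u\})$ is bounded in $L^2$, so it is almost surely bounded. When $t\ge t_0$ and $X_t\ge B_t$, we have $X_{t+1}-X_t\le Z_{t+1}-Z_t$. Sum from the last time in $[t_0,t]$ at which $X<B$, or from $t_0$ if there is none. This gives
$$X_t\le\max\{X_{t_0},B_t\}+Y^2\sup_u\eta_u+2\sup_u|Z_u|.\qquad∎$$

**Lemma 5.** *Let $\sum\eta_t^2<\infty$. Suppose that almost surely the iterates are bounded and $\Delta^{(t)}=-\eta_t\nabla\ell_{i_t}(\theta^{(t)})+O(\eta_t^2)$. Then almost surely $\ell(\theta^{(t)})$ converges and $\sum\eta_t|\nabla\ell(\theta^{(t)})|^2<\infty$.*

*Proof.* Taylor's formula gives
$$\ell(\theta^{(t+1)})=\ell(\theta^{(t)})-\eta_t|\nabla\ell(\theta^{(t)})|^2+\eta_tm_t+O(\eta_t^2),$$
where $m_t=\langle\nabla\ell,\nabla\ell-\nabla\ell_{i_t}\rangle(\theta^{(t)})$. For each integer $K$, the series $\sum\eta_tm_t\mathbf 1\{|\theta^{(t)}|\le K\}$ is an $L^2$-bounded martingale. Hence $\sum\eta_tm_t$ converges almost surely. Since $\ell\ge0$, both claims follow by summation. ∎

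In the next two proofs put $Q_t=\sum_{u<t}|\Delta^{(u)}|^2$, $M_t=|\theta^{(1)}|^2+Q_t$ and $X_t=|W_d^{(t)}|^2$. By Lemma 3, $\|D_k^{(t)}\|\le M_t$. Let $j_t$ be the first index maximizing $|x_j^\top w^{(t)}|$. Since the inputs span, $|x_{j_t}^\top w^{(t)}|\ge c|w^{(t)}|$.

*Proof of Theorem 1.* We first bound the weights in terms of $Q_t$. Write $f$ for the prediction before step $t$. By (7) and (8),
$$|f^+-f|\le C\eta_tH_t^{d-1}|y-f^+|.$$
By Lemma 1 the coefficient on the right is at most one after some deterministic time $t_0$. From then on $|f^+|\ge(|f|-Y)/2$.

By Lemma 2(d), there is therefore a constant $C_0$ such that $(f^+)^2\ge NY^2$ whenever $t\ge t_0$, $X_t\ge2dM_t+C_0$ and $i_t=j_t$. Condition (2) implies $\sum\eta_t^2<\infty$. Equation (6) now verifies the hypotheses of Lemma 4 with $B_t=2dM_t+C_0$. Together with Lemma 2(d), this gives an almost surely finite $Z$ such that
$$|\theta^{(t)}|^2\le Z(1+Q_t)\quad\text{for all }t.\tag{11}$$

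Next we bound $Q_t$. Lemma 1 gives $H_t\le C\eta_t^{-1/(d-1)}$. By (7), (8) and (11),
$$|\Delta^{(t)}|^2\le C\eta_t^2\bar r_t^2H_t^{d-2}|\theta^{(t+1)}|^2\le CZa_t(1+Q_{t+1}),\qquad a_t=\eta_t^{1/(d-1)}\cdot\eta_t\bar r_t^2.$$
The weights $\eta_t^{1/(d-1)}$ are nonincreasing. Summation by parts and (7) give
$$\sum_ta_t\le C\Big(1+\sum_t\eta_t^{d/(d-1)}\Big)<\infty.$$
Since $(1-CZa_t)(1+Q_{t+1})\le1+Q_t$, the sequence $Q_t$ is bounded. By (11), so are the iterates. Lemma 5 applies because $\Delta^{(t)}=-\eta_t\nabla\ell_{i_t}(\theta^{(t+1)})$. ∎

*Proof of Theorem 4.* Here $Q_t\le\sum_u\eta_u^2c_u^2$, so $M_t$ is bounded by a deterministic constant. The step is $\Delta=\lambda\nabla f$, where now $\lambda$ has the sign of $y-f$ and
$$|\lambda|=\eta_t\min\{|y-f|,\ c_t/|\nabla f|\}.$$
The increment of $X_t-Q_t$ is at most $2\lambda f$, and $2\lambda f\le\eta_tY^2$.

Suppose that $X_t$ is large and $i_t=j_t$. Lemma 2(d) gives $|f|\ge cX_t^{d/2}\ge2Y$ and $|\nabla f|\le CX_t^{(d-1)/2}$. Hence
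$$2\lambda f\le-c\,\eta_t\min\{X_t^d,X_t^{1/2}\}.$$
Lemma 4, applied to $X_t-Q_t$ with a large constant $B_t$, shows that $X_t$ is bounded. So the iterates are bounded. If $c_t\to\infty$, clipping is eventually inactive and Lemma 5 applies. ∎

## C Divergence theorem

**Notation.** Let $r=y-w^\top x$ be the residual before a step. We write $a\asymp b$ when $cb\le a\le Cb$. In this appendix no constant depends on $R$, on the learning rates, or on the choice of $\theta^{(1)}\in\mathcal I_R$.

By Assumption 1(b), there is $c_0>0$ such that $\max_i|y_i-w^\top x_i|\ge c_0$ for every $w$. Let $\chi_t$ indicate that $i_t$ is the first index attaining this maximum at $w^{(t)}$. The $\chi_t$ are independent Bernoulli variables with mean $1/N$.

We prove three lemmas and then the theorem. The first describes a single step when the first layer is small.

**Lemma 6.** *Fix $\alpha\in(0,1]$, and let $\varepsilon>0$ be sufficiently small. Suppose that for some $\rho>0$,*
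$$\|W_k\|\le\rho\ \ (k\ge2),\quad|b_1|\ge\alpha\rho^{d-1},\quad\|W_1\|\le\varepsilon\rho,\quad1+|w|\le\varepsilon\rho^d,\quad\eta\rho^{2d-2}\ge1/\varepsilon.\tag{12}$$
*Then every ISGD step has the following properties, with constants that depend on $\alpha$ but not on $\varepsilon$ or $\rho$.*

*(a) $|\Delta|\le|r|/(|x||b_1|)\le C\varepsilon\rho$.*

*(b) $|\Delta_k|\le C|\Delta_1|\,\|W_1^+\|/\rho\le C\varepsilon|\Delta_1|$ for $k\ge2$, and $h_k\asymp|\Delta_k|^2/\rho^2$ for $k<d$.*

*(c) $|\Delta_1|\asymp|r|\rho^{1-d}$, and $\big|w^+-w-rx/|x|^2\big|\le C\varepsilon|r|$.*

*Proof.* Adding $rb_1x^\top/(|b_1|^2|x|^2)$ to $W_1$ fits the label exactly. Comparing with this point in (1) proves (a), since $|r|\le C(1+|w|)$.

For small $\varepsilon$ it follows that $\|W_1^+\|\le C\varepsilon\rho$, that $\|W_k^+\|\le2\rho$ for $k\ge2$, and that $|b_1^+|\ge\alpha\rho^{d-1}/2$. Therefore $|b_k^+|\asymp\rho^{d-k}$ for $k\ge1$, and $|z_{k-1}^+|\le C\rho^{k-2}\|W_1^+\|$ for $k\ge2$. Now (b) follows from (8) and the identity $h_k=|\Delta_k|^2|b_{k+1}^+|^2/|b_k^+|^2$.

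By (b), $|b_1^+-b_1|\le C\varepsilon\rho^{d-2}|\Delta_1|$. Hence
$$w^+-w=\Delta_1^\top b_1^++W_1^\top(b_1^+-b_1)=\lambda|b_1^+|^2\left(x+O(\varepsilon^2)\right).$$
The definition of $\lambda$ says that $r=\lambda/\eta+x^\top(w^+-w)$. By the last condition in (12),
$$r=\lambda|b_1^+|^2\left(|x|^2+O(\varepsilon)\right).$$
These two displays and $|\Delta_1|=|\lambda||b_1^+||x|$ prove (c). ∎

The second lemma provides the invariant cone. Put
$$\nu=\nu_2+\dots+\nu_{d-1},\qquad G=\lambda_{\max}(D_1)-2\nu,$$
with $\nu=0$ when $d=2$.

**Lemma 7.** *Let $\varepsilon>0$ be sufficiently small. Suppose that*
$$G>0,\qquad\nu_1+2\nu\le\varepsilon^2G,\qquad\lambda_{\max}(D_k)\le G\quad(2\le k<d).\tag{13}$$
*Suppose also that $1+|w|\le\varepsilon G^{d/2}$ and $\eta G^{d-1}\ge1/\varepsilon$. Then (12) holds with $\rho=\sqrt{dG}$ and $\alpha=d^{-(d-1)/2}$. After any ISGD step, (13) still holds and*
$$(G^+)^d\ge G^d+cr^2.$$

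*Proof.* For $k\ge2$, Lemma 2 gives $\|\Pi_kW_k\|^2\ge\lambda_{\max}(D_1)-\nu\ge G$. Hence $|b_1|^2\ge G^{d-1}$ and
$$\|W_1\|^2\le|w|^2/|b_1|^2+\nu_1+\nu\le2\varepsilon^2G.$$
Lemma 2(b) then gives $\|W_2\|^2\le2G$ and $\|W_k\|^2\le kG$. This proves (12).

Write $h=h_1$. By Lemma 6,
$$h\asymp r^2/G^d,\qquad h\le C\varepsilon^2,\qquad h_k\le C\varepsilon^2h\quad(k\ge2).$$
Since $\|E_{k+1}^+\|^2\le\nu^+$ for all $k\ge1$, inequality (10) implies
$$\lambda_{\max}(D_1)\le(1-h)\lambda_{\max}(D_1^+)+h\nu^+,\qquad(1-h_k)\nu_k^+\le\nu_k+h_k\nu^+.\tag{14}$$
Sum the second inequality over $k\ge2$. For small $\varepsilon$ this gives $\nu^+\le\nu+h\nu^+/2$, or equivalently
$$2(1-h)\nu^++h\nu^+\le2\nu.$$
Combining this with the two inequalities in (14) for $k=1$ yields
$$G^+\ge\frac G{1-h},\qquad\nu_1^++2\nu^+\le\frac{\nu_1+2\nu}{1-h}.$$
So the ratio $(\nu_1+2\nu)/G$ does not increase. For $k\ge2$, equation (9) gives
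$$\lambda_{\max}(D_k^+)\le G+|\Delta_k|^2\le G+C\varepsilon^2hG\le G^+.$$
Thus (13) is preserved. Finally, $(G^+)^d\ge(1+h)G^d\ge G^d+cr^2$. ∎

The third lemma contains all the probabilistic estimates. Call time $t$ *regular* if (4) would hold for every choice of $i_t$ and every minimizer in (1). Let $\tau$ be the first time that is not regular. Whether time $t$ is regular is determined before $i_t$ is drawn.

**Lemma 8.** *Let $\varepsilon_0$ be sufficiently small in terms of $\beta$ and the data. Let $|w^{(1)}|\le1$, and let $T$ be a fixed constant times $R^{2d}$. With probability at least $1-\delta(R)$, where $\delta(R)\to0$, we have*
$$|w^{(t)}|\le(R^{2d}+t)^\beta\quad\text{for all }t\le\tau,\tag{15}$$
$$\sum_{t\le\min(\tau,T)}(1+|w^{(t)}|)^2\le R^{2d}\sqrt{\log R},\tag{16}$$
$$\sum_{u<t}\chi_u\ge\frac t{2N}-R\quad\text{for all }t.\tag{17}$$

*Proof.* Let $p=2/\beta$, and let $P_i$ be the projection onto $x_i^\perp$. The inputs span, so by compactness there is $c_p>0$ with
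$$\Big(\frac1N\sum_i|P_iw|^p\Big)^{1/p}\le(1-c_p)|w|\quad\text{for all }w.$$
Take $\varepsilon_0\le c_p/(2\max_i|x_i|)$. At a regular time, (4) gives $|w^+|\le|P_{i_t}w|+c_p|w|/2+C$.

Let $m_t$ be the $L^p$ norm of $w^{(t)}\mathbf 1\{t\le\tau\}$. Minkowski's inequality gives $m_{t+1}\le(1-c_p/2)m_t+C$, so $m_t\le C$. By Markov's inequality, (15) fails with probability at most $\sum_tC(R^{2d}+t)^{-2}$, and (16) fails with probability at most $C/\sqrt{\log R}$. The probability of (17) tends to one by the strong law of large numbers. ∎

*Proof of Theorem 2.* Decrease $\varepsilon_0$ so that Lemma 8 applies and $\varepsilon_0\le1/(2\max_i|x_i|)$. Let $n=\max_kn_k$. We choose constants in the following order.

1. Choose $\varepsilon$ so that Lemma 7 applies and the resulting error in Lemma 6(c) is at most $\varepsilon_0|r|$.
2. Choose $\Lambda$ with $(\Lambda-1)/n-4d\ge(4d+1)/\varepsilon^2$. Put $\Lambda_1=\sqrt{n+\Lambda+2}$.
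3. Put $\alpha'=\kappa/(2\Lambda_1^{d-1})$. Choose $\varepsilon'$ so that Lemma 6 applies with $\alpha',\varepsilon'$ and has error at most $\varepsilon_0|r|$. For $\rho=\Lambda_1R$, that lemma gives $c_1>0$ such that $|\Delta_1|^2\ge c_1R^{2-2d}$ whenever $|r|\ge c_0$.
4. Put $T=2N\big((\Lambda+1)/c_1+1\big)R^{2d}$.

Finally take $A$ large, and then $R$ large. For smaller $R$ we set $\delta(R)=1$. On $\mathcal I_R$ we have $|w^{(1)}|\le1$, so we may work on the event of Lemma 8. The rest of the proof is deterministic.

**Step 1: entering the cone.** Put $V_t=\sum_{u<t}|\Delta_1^{(u)}|^2$, and let $s$ be the first time at which $V_s\ge\Lambda R^2$. We claim that every $t\le s$ satisfies
$$t\le\min(\tau,T),\qquad|W_k^{(t)}|\le\Lambda_1R\ \ (k\ge2),\qquad|b_1^{(t)}|\ge\tfrac\kappa2R^{d-1},\qquad\|W_1^{(t)}\|\le R^{1-d/2}.\tag{18}$$
This is true at $t=1$. Suppose it holds up to some $t<s$.

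By (15), $|w|\le CR^{2d/5}$ at these times. Together with (3), this verifies (12) with $\alpha',\varepsilon'$ and $\rho=\Lambda_1R$. Hence these times are regular, and $t+1\le\tau$. Each of these steps has $|\Delta|\le CR^{1-3d/5}$. It follows that $\|W_1^+\|\le2R^{1-d/2}$ and $V_{t+1}\le(\Lambda+1)R^2$.

Write $\vartheta=(W_2,\dots,W_d)$ for the upper layers. Lemma 6(b) gives
$$|\Delta_\vartheta|\le C|\Delta_1|\,\|W_1^+\|/R\le CR^{-d/2}|\Delta_1|.\tag{19}$$
We now check the remaining parts of (18) at time $t+1$.

*Time.* Each step with $\chi_u=1$ adds at least $c_1R^{2-2d}$ to $V$. So (17) and the choice of $T$ give $t+1\le T$.

*Upper layers.* By (6), $|W_k|^2-|W_1|^2$ has increased by at most $V_{t+1}$. Hence $|W_k^{(t+1)}|^2\le(n+\Lambda+2)R^2$.

*The product $b_1$.* We use a perturbed Lyapunov function, in the sense of [16]. Let $J$ be the Jacobian of the map $\vartheta\mapsto b_1$, and put
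$$S=\frac{JJ^\top}{|b_1|^2},\qquad\Psi=\log|b_1|^2-\operatorname{tr}(SW_1W_1^\top).$$
On the segments joining consecutive iterates, $\vartheta/R$ stays in a fixed compact set on which $b_1\ne0$. By homogeneity, $S$ and the Hessian of $\log|b_1|^2$ are $O(R^{-2})$ there, and the derivative of $S$ is $O(R^{-3})$.

Since $f=b_1^\top z_1$, we have $\Delta_\vartheta=\lambda J^{+\top}z_1^+$. Expanding at $\theta^+$ gives
$$\log|b_1^+|^2-\log|b_1|^2=2\lambda\,b_1^{+\top}S^+z_1^++O(|\Delta_\vartheta|^2/R^2).$$
From (8),
$$\operatorname{tr}\left(S^+(W_1^+W_1^{+\top}-W_1W_1^\top)\right)=2\lambda\,b_1^{+\top}S^+z_1^+-\operatorname{tr}(S^+\Delta_1\Delta_1^\top).$$
The first-order terms cancel in $\Psi^+-\Psi$, and $S^+\succeq0$. With (19) this gives
$$\Psi^+-\Psi\ge-C\frac{|\Delta_\vartheta|\|W_1\|^2}{R^3}-C\frac{|\Delta_\vartheta|^2}{R^2}\ge-CR^{-1-3d/2}|\Delta_1|-CR^{-d-2}|\Delta_1|^2.$$
By Cauchy–Schwarz, $\sum_{u\le t}|\Delta_1^{(u)}|\le\sqrt{TV_{t+1}}\le CR^{d+1}$. So $\Psi$ has decreased by at most $CR^{-d/2}$ in total. The trace term in $\Psi$ is $O(R^{-d})$. Therefore
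$$|b_1^{(t+1)}|\ge(1-o(1))|b_1^{(1)}|\ge\tfrac\kappa2R^{d-1}.$$

*First layer.* The range of $\Delta_1$ is spanned by $b_1^+$, so $E_1^+=(I-\Pi_1^+)W_1$. We also have $\|\Pi_1W_1\|=|w|/|b_1|$ and $\|(I-\Pi_1^+)\Pi_1\|\le|b_1^+-b_1|/|b_1|$. Using the first inequality in (19),
$$\|E_1^+\|\le\|E_1\|+\frac{|b_1^+-b_1|\,|w|}{|b_1|^2}\le\|E_1\|+C(1+|w|)^2R^{-2d}\|W_1^+\|.$$
Put $e=\|E_1\|+R^{1-3d/5}$. Then $\|W_1^+\|\le\|E_1\|+|w|/|b_1|+|\Delta|\le Ce$, so
$$e^+\le e\left(1+C(1+|w|)^2R^{-2d}\right).$$
Initially $e\le2R^{1-3d/5}$. By (16),
$$\|W_1^{(t+1)}\|\le CR^{1-3d/5}\exp\big(C\sqrt{\log R}\big)\le R^{1-d/2}.$$
This completes the induction, and shows in particular that $s\le T$.

By (19), $\sum_{u<s}|\Delta_\vartheta^{(u)}|^2=o(R^2)$. At time $s$, equation (9) therefore gives
$$\|D_k\|\le2R^2\quad(k\ge2),\qquad\operatorname{tr}D_1\ge(\Lambda-1)R^2.$$
Also $\nu_1\le\|W_1\|^2\le R^2$. Hence $\nu_1+2\nu\le(4d+1)R^2$ and $G\ge((\Lambda-1)/n-4d)R^2$. By the choice of $\Lambda$, condition (13) holds at time $s$, and $G_s\ge R^2$.

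**Step 2: staying in the cone.** We show by induction that the hypotheses of Lemma 7 hold at every $t\ge s$. Suppose they hold at all times in $[s,t)$. Then $t\le\tau$, and (13) holds at time $t$. By Lemma 7, (17) and $s\le T$,
$$G_t^d\ge R^{2d}+c\sum_{s\le u<t}\chi_u\ge R^{2d}+c\max\Big\{0,\frac t{2N}-R-T\Big\}\ge c_2(R^{2d}+t),\tag{20}$$
where $c_2>0$ does not depend on $A$.

For large $R$, inequalities (15) and (20) give $1+|w^{(t)}|\le\varepsilon G_t^{d/2}$. For large $A$, inequalities (3) and (20) give $\eta_tG_t^{d-1}\ge1/\varepsilon$. So Lemma 7 applies at time $t$, and time $t$ is regular.

**Step 3: conclusions.** We have shown that $\tau=\infty$, which proves (ii). At every time, (12) holds with one of two fixed values of $\alpha$ and with $\rho\ge c(R^{2d}+t)^{1/(2d)}$. It gives $|b_1|\ge\alpha\rho^{d-1}$, and hence $\|W_k\|\ge\alpha\rho$ for $k\ge2$. Together with (15), this proves (i).

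When $\chi_t=1$, inequality (4) gives $|w^{(t+1)}-w^{(t)}|\ge c_0/(2\max_i|x_i|)$. The loss is a strongly convex function of $w$. At these times, therefore,
$$\ell(\theta^{(t)})+\ell(\theta^{(t+1)})-2\min\ell\ge c.$$
By (17), these times have lower density at least $1/(2N)$. This proves (iii). ∎

## D ISGD for relu networks

*Proof of Theorem 3.* The backpropagated gradient has norm at most $C|\theta|^{d-1}$. By Lemma 1, the effective learning rate is at most $C\eta_tH_t^{d-1}$, which tends to zero when $\gamma>1-1/d$. This proves (a).

For (b), let $v^\top$ be the first row of $W_1$, and let $a_k=(W_k)_{11}$ for $k\ge2$. Regard $(v,a_2,\dots,a_d)$ as a linear network with hidden widths one. Consider the initializations satisfying three conditions:

* This linear network lies in $\mathcal I_R$ with $\kappa=1/2$, and all $a_k>0$.
* Every other row $u^\top$ of $W_1$ satisfies $u^\top x_i<-|x_i|$ for all $i$.
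* $(W_k)_{j1}<-1$ for all $j\ge2$ and $2\le k<d$.

This set is open, and it is nonempty by the half-space assumption. Suppose the last two conditions hold at $\theta$ and all $a_k>1$. Then throughout the unit ball around $\theta$, all hidden units except the first in each layer output zero on the training inputs. The network there computes $a_d\cdots a_2\max\{v^\top x,0\}$.

Apply Theorem 2 to the linear network, with $\beta$ so small that $2\beta<1-1/d-\gamma$. Condition (3) holds for large $R$. On the event of that theorem $|a_k|\ge cR>1$ at all times. The comparison point in the proof of Lemma 6 fits the positive label in both networks. Its objective value in (1) is
$$\frac{r_t^2}{|x_{i_t}|^2|b_1|^2}\le C(R^{2d}+t)^{2\beta-(1-1/d)}<\min\{1,\eta_ty_{i_t}^2\},$$
provided $R$ is large.

Every minimizer of (1), for either network, therefore lies within distance one of the current iterate and has positive output. In that region the two networks have the same loss, and moving any of the other relu weights only adds cost. So the two problems have the same minimizers, the other weights stay fixed, and the $a_k$ stay positive.

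Break ties in the linear run as in the relu run for as long as the two agree. By induction they agree forever on the event of Theorem 2. Part (i) of that theorem gives $|\theta^{(t)}|\to\infty$. After step $t$ the path is active on $x_{i_t}$, so the effective learning rate at time $t+1$ is at least
$$\eta_{t+1}|x_{i_t}|^2|b_1^{(t+1)}|^2\ge c\,\eta\,(t+1)^{1-1/d-\gamma}\to\infty.$$
Taking $R$ large enough that $\delta(R)\le\delta$ completes the proof. ∎
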